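# DISCONTINUOUS LIMITS OF A FIXED POINT SOLUTION METHOD FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvent–extragradient method of Anh and Hien converges weakly to a common solution of a monotone and a pseudomonotone equilibrium problem. We ask how the selected solution depends on the starting point. For constant parameters and no viscosity, we show that a function on a compact convex subset of $\mathbb R^m$ can describe the position of the limit on a continuous family of unit segments of solutions if and only if it is a difference of two bounded lower semicontinuous functions. We also compute the infimal starting distance at which this is possible. The examples lie in $\ell^2$, satisfy all hypotheses of the convergence theorem, and exist for every step size. In particular, the limit can be discontinuous at almost every point of a segment of starting points. Moreover, arbitrarily small summable viscosity can move the limit by almost the whole distance from the starting point to the solution set, and this is best possible.

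*2020 Mathematics Subject Classification.* 65K15, 47J25, 26A21.

*Key words and phrases.* equilibrium problems, pseudomonotone, extragradient method, Fejér monotone, semicontinuous functions.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $F,f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem for $f$ (see [4]) asks for $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. Writing $Sol(f,C)$ for its solution set, we consider the problem
$$\text{Find } x^*\in S:=Sol(F,C)\cap Sol(f,C).\tag{1.1}$$

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$, and *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. It is *Lipschitz-type continuous* with constants $c_1,c_2>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2\qquad\forall x,y,z\in C.$$

For monotone $F$ and pseudomonotone $f$, Anh and Hien [1] solved (1.1) by combining a resolvent step for $F$, an extragradient step for $f$ in the manner of Korpelevich [12], and a viscosity step with summable weights. They proved weak convergence to a point of $S$. Without viscosity, they identified this point as $\Lambda(x^0)=\lim_k Pr_S(x^k)$.

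When $S$ is not a singleton, the method therefore selects a solution. If $f(x,y)=h(y)-h(x)$ with $h$ convex, as in the two-objective example of [1], the iteration map is nonexpansive, and so is $\Lambda$. This suggests a question: *which selections $\Lambda$ can occur when $f$ is only pseudomonotone, and does a small viscosity change the selected solution only slightly?*

The closest earlier results concern finitely many iterations. Gorbunov, Loizou and Gidel [7] showed that an extragradient step can expand distances. Zhang, Yang, Karbasi and He [14] bounded the effect of inexact initialization on the averaged extragradient iterates for convex–concave problems. Attia and Koren [2] proved that Nesterov's method can amplify an initial error exponentially. In all these settings the output is still a continuous function of the starting point. Summable perturbations are known to preserve convergence of extragradient methods [6], but this does not locate the new limit. We know of no earlier example of a discontinuous limit for such a method.

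In this paper we determine which discontinuities occur. Fejér monotonicity imposes an elementary semicontinuity condition on $\Lambda$ (Theorem 3.1). Our main result is that, for limits lying on a continuous family of unit segments of solutions, it is the only restriction, even quantitatively (Theorem 3.2). The functions that occur are the differences of bounded semicontinuous functions, a proper subclass of the bounded Baire-one functions studied by Haydon, Odell and Rosenthal [9]. Section 4 gives consequences for variational inequalities and for the viscosity.

Two ingredients are borrowed. One is a proximal orbit that converges weakly but not strongly. Such orbits were first found by Güler [8]. We use Hundal's cone [10], which Bauschke, Matoušková and Reich [3] turned into proximal counterexamples. The other is the classical fact that a positive scalar multiple of a monotone mapping is pseudomonotone (see [11] for these notions). Our construction uses that multiplier as a feedback control, which spends the norm retained by the weakly null orbit on moving the iterates along $S$.

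## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence, $Pr$ for the metric projection, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. A problem (1.1), together with parameters $\lambda,\beta>0$, is called *admissible* if it satisfies the following hypotheses of [1]:

- $(A_1)$ $F$ is monotone;
- $(A_2)$ each $F(x,\cdot)$ is convex and lower semicontinuous;
- $(A_3)$ $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for all $x,y,z\in C$;
- $(A_4)$ $f$ is pseudomonotone and Lipschitz-type continuous, with $2\lambda\max\{c_1,c_2\}<1$;
- $(A_5)$ $f$ is weakly continuous on $C\times C$, and each $f(x,\cdot)$ is convex and subdifferentiable;
- $(A_6)$ $S\ne\emptyset$.

The resolvent $T_\beta(x)$ is the unique $y\in C$ with $F(y,u)+\beta^{-1}\langle u-y,y-x\rangle\ge0$ for all $u\in C$. It is nonexpansive, and its fixed point set is $Sol(F,C)$ (see [5]). Put
$$P(u,y)=\operatorname{argmin}\{\lambda f(u,w)+\tfrac12\|w-y\|^2:w\in C\}.$$
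With constant parameters and no stopping test, Algorithm 2.1 of [1] reads as follows.

**Algorithm 2.1.** *Step 0.* Choose $x^0\in C$, summable weights $\alpha_k\in[0,1)$, and a contraction $g:C\to C$ with constant less than $1/\sqrt2$.

*Step 1.* For $k=0,1,\dots$, compute
$$y^k=T_\beta(x^k),\quad z^k=P(y^k,y^k),\quad t^k=P(z^k,y^k),\quad x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)t^k.$$

We denote the map $x^k\mapsto t^k$ by $\Phi$.

**Lemma 2.2** (see [1], Lemma 2.3, Theorem 3.1 and Remark 3.2). *For an admissible problem, $\|\Phi(x)-p\|\le\|x-p\|$ for all $x\in C$ and $p\in S$. If all $\alpha_k$ are zero, or all are positive, then $\{x^k\}$ converges weakly to a point of $S$.*

We call this point $\Lambda(x^0)$ in the first case and $\Lambda_\alpha(x^0)$ in the second. The number
$$r(x)=\lim_{k\to\infty}\|\Phi^k(x)-\Lambda(x)\|$$
measures the failure of strong convergence.

**Lemma 2.3.** *For an admissible problem, $\Phi$ is norm continuous.*

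*Proof.* It suffices to treat $P$. Let $(u_n,y_n)\to(u,y)$, with objective functions $J_n,J$ and minimizers $w_n,w$. Suppose that $\|w_n-w\|\ge\epsilon>0$ along a subsequence. Let $w_n'\in[w,w_n]$ be at distance $\epsilon$ from $w$. The function $J_n-\frac12\|\cdot-w_n\|^2$ is convex and is minimized over $C$ at $w_n$. Hence $J_n(w_n')\le J_n(w)-\epsilon^2/2$. By $(A_5)$, a weak cluster point $w'\in C$ of $\{w_n'\}$ satisfies $J(w')\le J(w)-\epsilon^2/2$, which is impossible. $\square$

**Lemma 2.4.** *There is a firmly nonexpansive map $T:\ell^2\to\ell^2$ with the following properties.*

(i) *$T(\rho v)=\rho T(v)$ for $\rho\ge0$, and $0$ is the only fixed point of $T$.*

(ii) *For each closed ball $B$ centered at $0$ there is a Lipschitz convex function $h_0:\ell^2\to\mathbb R$ with $v-Tv\in\partial h_0(Tv)$ for all $v\in B$.*

(iii) *For each $\eta>0$ there is $a\in\ell^2$ such that $a_k:=T^{k+1}a$ satisfies $a_k\rightharpoonup0$, $a_{k+1}-a_k\to0$ and $1\le\|a_k\|\le\|a\|\le1+\eta$.*

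*Proof.* Hundal [10] constructed a closed hyperplane $V\ni0$ and a closed convex cone $Q$ in $\ell^2$, with $V\cap Q=\{0\}$, and a point $\xi$ such that $(Pr_QPr_V)^k\xi$ tends to $0$ weakly but not in norm. Put $T=Pr_VPr_QPr_V$. It is positively homogeneous, and its fixed point set is $V\cap Q$. This gives (i).

The map $T$ is nonexpansive and is the gradient of the convex function $\frac12\|Pr_QPr_V(\cdot)\|^2$. By Moreau's theorem [13], such a map is the proximal map of a proper lower semicontinuous convex function $h_1$. In particular, $T$ is firmly nonexpansive. Set
$$h_0(w)=\sup_{v\in B}\{h_1(Tv)+\langle v-Tv,w-Tv\rangle\}.$$
These affine functions have bounded slopes and lie below $h_1$, and $h_1(0)<\infty$. So $h_0$ is finite and Lipschitz. The function indexed by $v$ touches $h_1$, and hence $h_0$, at $Tv$. This gives (ii).

For $k\ge1$ we have $T^k\xi=Pr_V(Pr_QPr_V)^k\xi\rightharpoonup0$ and $\|T^k\xi\|\ge\|(Pr_QPr_V)^{k+1}\xi\|$. Thus $\|T^k\xi\|$ decreases to a positive limit. Also $\|v-Tv\|^2\le\|v\|^2-\|Tv\|^2$. Rescaling the orbit and discarding its first terms gives (iii). $\square$

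**Lemma 2.5.** *Let $\{a_k\}$ be as above, with $\eta<1/2$, and let positive integers $n_1,n_2,\dots$ be given. There are unit vectors $u_j$ and a partition of $\{0,1,\dots\}$ into consecutive finite intervals $W_1,W_2,\dots$ such that*

(i) *$|\langle u_j,a_k\rangle|\le\eta$ for $k\notin W_j$;*

(ii) *$\langle u_j,a_k\rangle\ge1-\eta$ for at least $n_j$ indices $k\in W_j$.*

*Proof.* Suppose that $W_j$ is to begin at $N$. For large $l\ge N$, the vector $u_j=a_l/\|a_l\|$ satisfies (i) for $k<N$, and $\|a_k-a_l\|\le\eta$ for $l\le k<l+n_j$. The latter gives (ii). Since $a_k\rightharpoonup0$, we may end $W_j$ after $l+n_j$, and so late that (i) holds for all subsequent $k$. $\square$

**Definition 2.6.** Let $K\subset\mathbb R^m$ be nonempty, compact and convex. An admissible problem *realizes* $\varphi:K\to[0,1]$ *at distance* $D$ if there are continuous maps $x:K\to C$ and $p,q:K\to S$ such that, for all $d\in K$,
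$$\|q(d)-p(d)\|=1,\qquad\|x(d)-p(d)\|\le D,\qquad\Lambda(x(d))=p(d)+\varphi(d)\big(q(d)-p(d)\big).$$
We put
$$D(\varphi)=\inf\Big\{\sup_K\sqrt{\varphi^2+2b}\ :\ b\ge0,\ b\text{ and }\varphi+b\text{ are lower semicontinuous}\Big\}.$$

Clearly $D(\varphi)<\infty$ exactly when $\varphi$ is a difference of two bounded lower semicontinuous functions. If $\varphi$ is lower semicontinuous, then $D(\varphi)=\sup_K\varphi$.

## 3. Limit theorems

We begin with the restrictions that every limit map obeys.

**Theorem 3.1.** *For an admissible problem, the function*
$$U(x,p)=\|\Lambda(x)-p\|^2+r(x)^2$$
*is upper semicontinuous on $C\times S$, and $U(x,p)\le\|x-p\|^2$. In particular,*
$$\limsup_{x'\to x}\big(\|\Lambda(x')-\Lambda(x)\|^2+r(x')^2\big)\le r(x)^2\le\operatorname{dist}(x,S)^2.\tag{3.1}$$
*The map $\Lambda$ is norm continuous at every point from which the iterates converge strongly, and at every point of a dense $G_\delta$ subset of $C$.*

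*Proof.* Weak convergence and Lemma 2.2 give
$$U(x,p)=\lim_k\|\Phi^k(x)-p\|^2=\inf_{k\ge0}\|\Phi^k(x)-p\|^2.$$
By Lemma 2.3, this is an infimum of continuous functions. Taking $p=\Lambda(x)$ gives the first inequality in (3.1), and the term $k=0$ gives the second.

By (3.1), $r$ is upper semicontinuous, and $\Lambda$ is continuous wherever $r$ vanishes or is continuous. A real-valued semicontinuous function on a complete metric space is continuous at the points of a dense $G_\delta$ set. $\square$

The main result is the following converse.

**Theorem 3.2.** *Let $K$ and $\varphi:K\to[0,1]$ be as in Definition 2.6.*

(a) *If an admissible problem realizes $\varphi$ at distance $D$, then $D\ge D(\varphi)$.*

(b) *Let $D>D(\varphi)$, and let $\lambda,\beta,L>0$ with $\lambda L<1$. Then $\varphi$ is realized at distance $D$ by an admissible problem in $\ell^2$ with parameters $\lambda,\beta$, in which $C$ is bounded and*
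$$F(x,y)=h(y)-h(x),\qquad f(x,y)=\langle H(x),y-x\rangle.\tag{3.2}$$
*Here $h$ is convex and Lipschitz, and $H$ is $L$-Lipschitz and weak-to-norm continuous. The map $d\mapsto x(d)$ is an affine isometry, and $p(d)=Pr_S(x(d))$.*

*Thus $\varphi$ is realizable if and only if it is a difference of two bounded lower semicontinuous functions.*

We give the proof in five steps.

**Step 1.** We claim that (a) holds.

*Proof of Step 1.* Write $r=r(x(d))$. By Theorem 3.1, the functions
$$U_0(d)=U(x(d),p(d))=\varphi^2+r^2,\qquad U_1(d)=U(x(d),q(d))=(1-\varphi)^2+r^2$$
are upper semicontinuous, and $U_0\le D^2$. Hence $b=(D^2-U_0)/2\ge0$ and $\varphi+b=(D^2+1-U_1)/2$ are lower semicontinuous. Finally, $\varphi^2+2b=D^2-r^2\le D^2$.

**Step 2.** We construct an admissible problem of the form (3.2).

*Proof of Step 2.* Choose $0<R_0<R<D$ and $b$ as in Definition 2.6 with $\varphi^2+2b\le R_0^2$. Put $\hat b=\varphi+b$. For $j\ge1$ let
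$$b_j(d)=\inf_{d'\in K}\{b(d')+j\|d-d'\|\},$$
and define $\hat b_j$ from $\hat b$ in the same way. These functions are nonnegative and $j$-Lipschitz, and they increase pointwise to $b$ and $\hat b$. Therefore $\psi_j=Pr_{[0,1]}(\hat b_j-b_j)$ is $2j$-Lipschitz, and
$$\psi_j\to\varphi\ \text{ pointwise},\qquad\sum_{j\ge1}(\psi_j-\psi_{j+1})_+\le\sum_{j\ge1}(b_{j+1}-b_j)\le b.\tag{3.3}$$

Let $\theta\in(0,1/10)$ be sufficiently small in terms of $R_0,R,D$, and put $\eta=\theta^4$ and $M=1/\theta$. Constants in $O(\cdot)$ will depend only on $R_0$ and $R$. Let $B$ be the closed ball of radius $R+1$ about $0$ in $\ell^2$, and take $T,h_0,a,a_k$ from Lemma 2.4. Set
$$C=B\times B\times[-\theta,1+\theta]\times K\subset\ell^2\times\ell^2\times\mathbb R\times\mathbb R^m\cong\ell^2.$$
We write its points as $(c,v,s,d)$. The coordinate $c$ will serve as a clock, and $v$ will be shortened whenever $s$ moves.

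Define $F$ by (3.2), with $h(c,v,s,d)=(h_0(c)+h_0(v))/\beta$. Then $(A_1)$–$(A_3)$ hold, and Lemma 2.4 gives
$$T_\beta(c,v,s,d)=(Tc,Tv,s,d),\qquad Sol(F,C)=\{0\}\times\{0\}\times[-\theta,1+\theta]\times K.$$

For $\kappa\in(0,1)$, to be fixed below, put $w_j=\kappa2^{-j}/j$. Apply Lemma 2.5 with $n_j=\lceil w_j^{-2}\rceil$. Then choose $\tau_j\in(0,w_j]$ so small that
$$(R+1)\sum_j|W_j|\tau_j\le\theta\eta.\tag{3.4}$$
Let $(\sigma_j,\gamma_j)=(1,-2\theta)$ for odd $j$, and $(\sigma_j,\gamma_j)=(-1,1+2\theta)$ for even $j$. On $C$ we have $|s-\gamma_j|=\sigma_j(s-\gamma_j)\in[\theta,2]$. Define
$$G_j=\frac{(\langle u_j,v\rangle-\theta)_+^M}{|s-\gamma_j|^{M-1}},\qquad G=\sum_jw_jG_j.$$
Each $G_j$ is convex, being the perspective of $t\mapsto t_+^M$ composed with an affine map. Its gradient is
$$\nabla G_j=\big(0,\ Mm_j^{M-1}u_j,\ -(M-1)\sigma_jm_j^M,\ 0\big),\qquad m_j=\frac{(\langle u_j,v\rangle-\theta)_+}{|s-\gamma_j|}.\tag{3.5}$$
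Next put
$$\chi_j(c)=Pr_{[0,1]}\Big(\frac{\langle u_j,c\rangle/\theta-1+3\eta}{\eta}\Big),$$
$$\mu_1=\sum_jw_j\chi_j(c)\big(\sigma_j(\psi_j(d)-s)\big)_+,\qquad\mu_2=\sum_j\tau_j(\langle u_j,v\rangle-\theta)_+,$$
$$A=(\mu_1+\mu_2)\nabla G,\qquad H=A/\lambda.$$

On $C$, the suprema and Lipschitz constants of $\mu_1,\mu_2,\nabla G$ are at most $\kappa$ times a constant depending only on $\theta$ and $R$. In particular, these bounds do not depend on the choice of $u_j$ and $\tau_j$. We may therefore fix $\kappa$ so that
$$\|\nabla G\|\le1,\qquad\|A\|\le\eta,\qquad A\text{ is }\lambda L\text{-Lipschitz on }C.$$
Then $f$ in (3.2) is Lipschitz-type continuous with $c_1=c_2=L/2$.

The series converge uniformly, and each term depends continuously on finitely many linear functionals. So $H$ is weak-to-norm continuous. Since $C$ is bounded, $(A_5)$ follows.

The factor $\mu_2$ is positive wherever $\nabla G\ne0$. Hence $f(x,y)\ge0$ implies $\langle\nabla G(x),y-x\rangle\ge0$. Convexity gives $\langle\nabla G(y),y-x\rangle\ge0$, and so $f(y,x)\le0$. This proves $(A_4)$. Finally, $H$ vanishes when $v=0$. Thus $S=Sol(F,C)$, and $(A_6)$ holds.

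*Perturbed runs.* To cover the viscosity later, we allow errors in the next two steps. Let
$$x^0=(\theta a,Ra,0,d),\qquad x^{k+1}=\Phi(x^k)+e^k\in C,\qquad\sum_k\|e^k\|\le\theta\eta.\tag{3.6}$$
Write $y^k=T_\beta(x^k)=(c_k,v_k,s_k,d_k)$. Then
$$z^k=Pr_C(y^k-Ay^k),\qquad t^k=\Phi(x^k)=Pr_C(y^k-Az^k).$$
For $k\in W_j$ define $\pi_k=\psi_j(d_k)$ and $\nu_k=\|e^k\|+(R+1)\tau_j$. Put
$$E_n=\sum_{k<n}\nu_k,\qquad V_n=\sum_{k<n}(\pi_k-\pi_{k+1})_+.$$
By (3.4), $E_n\le2\theta\eta$. We assume that
$$\pi_n\to\pi\quad\text{and}\quad\pi^2+2\lim_nV_n\le R_0^2.\tag{3.7}$$
Since $\pi_n\in[0,1]$, the sequence $\pi_n^2+2V_n$ is nondecreasing. Thus every one of its terms is at most $R_0^2$.

**Step 3.** Put $\rho_*=\frac12\sqrt{R^2-R_0^2}$. We claim that there are numbers $R=\rho_0\ge\rho_1\ge\cdots$ such that
$$\rho_k\ge\rho_*,\qquad\|v_k-\rho_ka_k\|\le4\theta^2(R-\rho_k)+E_k,\qquad\operatorname{dist}(s_k,[0,1])\le E_k.\tag{3.8}$$

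*Proof of Step 3.* The extragradient step leaves $c$ unchanged, and $T$ is nonexpansive and positively homogeneous. Hence
$$\|c_k-\theta a_k\|\le\theta\eta\qquad\forall k\ge0.\tag{3.9}$$
The assertion (3.8) holds for $k=0$. Suppose that it holds up to $k$, and let $k\in W_j$.

*Form of the step.* The map $A$ acts only in the coordinates $v$ and $s$, and $\|A\|\le\eta$. By (3.8), both projections onto $C$ are therefore inactive. For $i\ne j$, Lemma 2.5(i) gives $\langle u_i,v\rangle\le R\eta+O(\theta^2)<\theta$ at both $y^k$ and $z^k$. Together with (3.9), it also gives $\chi_i(c_k)=0$. So at these two points only the $j$th terms of $G,\mu_1,\mu_2$ remain.

Write $z^k=(c_k,\bar v_k,\bar s_k,d_k)$ and
$$\mu_1(z^k)\nabla G(z^k)=(0,\delta_ku_j,-\Delta_k,0).$$
Here $0\le\delta_k\le\eta$, and the remaining part of $Az^k$ has norm at most $(R+1)\tau_j$. By (3.5), $\sigma_j(\bar s_k-s_k)\ge0$. Consequently
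$$0\le\sigma_j\Delta_k\le\big(\sigma_j(\pi_k-\bar s_k)\big)_+\le\big(\sigma_j(\pi_k-s_k)\big)_+.$$
Thus $s_k+\Delta_k$ lies between $s_k$ and $\pi_k$. Since $|s_{k+1}-s_k-\Delta_k|\le\nu_k$, the last inequality of (3.8) holds for $k+1$. We also obtain
$$(s_{k+1}-\pi_{k+1})_+\le(s_k-\pi_k)_+-(\Delta_k)_-+(\pi_k-\pi_{k+1})_++\nu_k.\tag{3.10}$$

*The coordinate $v$.* Put $\rho_{k+1}=\rho_k-\delta_k$, which is positive because $\eta<\rho_*$. If $\chi_j(c_k)>0$, then (3.9) gives $\langle u_j,a_k\rangle>1-4\eta$. In that case
$$\|u_j-a_k\|\le4\theta^2,\qquad\langle u_j,\bar v_k\rangle-\theta\ge\rho_k-2\theta>0.\tag{3.11}$$
If $\chi_j(c_k)=0$, then $\delta_k=\Delta_k=0$. In both cases, from $\rho_{k+1}a_{k+1}=T(\rho_{k+1}a_k)$ we get
$$\|v_{k+1}-\rho_{k+1}a_{k+1}\|\le\|v_k-\rho_ka_k\|+4\theta^2\delta_k+\nu_k.$$
This gives the second inequality of (3.8) for $k+1$.

*The lower bound on $\rho_{k+1}$.* By (3.5) and (3.11),
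$$\delta_k\le\frac{|\bar s_k-\gamma_j|}{(1-\theta)(\rho_k-2\theta)}\,|\Delta_k|.$$
For odd $j$ we have $\Delta_k\ge0$ and $|\bar s_k-\gamma_j|=s_k+O(\theta)$. For even $j$ we have $\Delta_k\le0$ and $|\bar s_k-\gamma_j|=1-s_k+O(\theta)$. Since $\rho_k\ge\rho_*$, in either case
$$\begin{aligned}\rho_k^2-\rho_{k+1}^2\le2\rho_k\delta_k&\le2s_k\Delta_k+2(\Delta_k)_-+O(\theta)|\Delta_k|\\&\le s_{k+1}^2-s_k^2+2(\Delta_k)_-+O(\theta)|\Delta_k|+O(\nu_k).\end{aligned}\tag{3.12}$$

Let $n=k+1$. Summing (3.10) and using $s_0=0$, we find
$$\sum_{l<n}(\Delta_l)_-+(s_n-\pi_n)_+\le V_n+E_n.$$
It follows that
$$\sum_{l<n}|\Delta_l|=\sum_{l<n}\Delta_l+2\sum_{l<n}(\Delta_l)_-\le s_n+2V_n+3E_n=O(1).\tag{3.13}$$
Moreover, $s_n^2\le\pi_n^2+2(s_n-\pi_n)_++O(\theta)$, because $\pi_n\in[0,1]$ and $s_n$ is within $E_n$ of $[0,1]$. Summing (3.12) now gives
$$R^2-\rho_n^2\le s_n^2+2\sum_{l<n}(\Delta_l)_-+O(\theta)\le\pi_n^2+2V_n+O(\theta)\le R_0^2+O(\theta).$$
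Hence $\rho_n^2\ge4\rho_*^2-O(\theta)\ge\rho_*^2$. No constant here depends on $n$, so the induction is complete.

**Step 4.** We claim that (3.6) and (3.7) imply $s_k\to\pi$.

*Proof of Step 4.* By (3.13), $\sum_k|\Delta_k|<\infty$. Hence $s_k$ converges to some $s$. For $k\in W_j$ we have $\nabla G(y^k)=w_j\nabla G_j(y^k)$, so $Ay^k\to0$ and $\bar s_k\to s$ as well.

Suppose that $s\ne\pi$, and take a large $j$ for which $\sigma_j$ is the sign of $\pi-s$. At each of the $n_j$ indices in Lemma 2.5(ii), (3.9) gives $\chi_j(c_k)=1$, and (3.11) gives $m_j(z^k)\ge\rho_*/4$. Therefore, at these indices,
$$|\Delta_k|\ge\tfrac12w_j^2(\rho_*/4)^M|\pi-s|.$$
Since $n_jw_j^2\ge1$, the sums $\sum_{k\in W_j}|\Delta_k|$ stay bounded away from zero for infinitely many $j$. This contradicts summability.

**Step 5.** We claim that (b) holds.

*Proof of Step 5.* Put
$$x(d)=(\theta a,Ra,0,d),\qquad p(d)=(0,0,0,d),\qquad q(d)=(0,0,1,d).$$
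Then $p(d)=Pr_S(x(d))$, and $\|x(d)-p(d)\|\le(1+\eta)\sqrt{R^2+\theta^2}\le D$.

Take $e^k=0$ in (3.6), so that $d_k=d$ for all $k$. By (3.3), condition (3.7) holds with $\pi=\varphi(d)$. The weak limit belongs to $S$, and Step 4 identifies it as
$$\Lambda(x(d))=(0,0,\varphi(d),d)=p(d)+\varphi(d)\big(q(d)-p(d)\big).\qquad\square$$

**Remark 3.3.** In these examples $Sol(F,C)\subset Sol(f,C)$. The second problem removes no solution, yet it turns the nonexpansive selection of the proximal point method into the prescribed one. By Theorem 3.1, infinite dimension is necessary for a discontinuity. We do not decide whether a discontinuity can occur for an admissible problem with $F=0$, or whether $D=D(\varphi)$ is always attainable.

## 4. Applications to variational inequalities

For the bifunctions (3.2), problem (1.1) asks for a minimizer of $h$ on $C$ that solves the variational inequality for $H$. Algorithm 2.1 takes the following form.

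**Algorithm 4.1.** For $k=0,1,\dots$, compute
$$y^k=\operatorname{argmin}\{\beta h(y)+\tfrac12\|y-x^k\|^2:y\in C\},\qquad z^k=Pr_C(y^k-\lambda H(y^k)),$$
$$x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)Pr_C(y^k-\lambda H(z^k)).$$

In this section, $\lambda,\beta,L>0$ with $\lambda L<1$ and $\epsilon>0$ are arbitrary. A *problem of type* (3.2) means an admissible problem in $\ell^2$ with $C,h,H$ as in Theorem 3.2(b).

The first result shows that the bound on the jump in (3.1) is sharp, however small $\lambda L$ is. It also shows that choosing the starting point at random on a segment need not avoid the discontinuities.

**Theorem 4.2.** *There are a problem of type (3.2) and a segment $I\subset C$ of length one, all of whose points lie within $1+\epsilon$ of $S$, such that $\Lambda|_I$ is discontinuous at almost every point of $I$. For all $x\in I$ outside a set of length less than $\epsilon$,*
$$\limsup_{I\ni x'\to x}\|\Lambda(x')-\Lambda(x)\|\ge1.$$

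*Proof.* Choose relatively open sets $O_1\supset O_2\supset\cdots$ in $K=[0,1]$ that contain the rationals of $K$, with $O_i$ of measure less than $\epsilon2^{-i}$. The function
$$\varphi=\sum_{i\ge1}2^{-i}\mathbf 1_{O_i}$$
is lower semicontinuous, so $D(\varphi)=1$. It equals $1$ at the rationals, is less than $1$ almost everywhere, and vanishes outside $O_1$. Apply Theorem 3.2(b) with $D=1+\epsilon$, and take $I=x(K)$. $\square$

The second result answers the question about the viscosity.

**Theorem 4.3.** *Consider weights $\alpha_k\in(0,1)$ with sum $|\alpha|<\infty$.*

(a) *For every admissible problem, every fixed $g$ and every $x^0\in C$,*
$$\limsup_{|\alpha|\to0}\|\Lambda_\alpha(x^0)-\Lambda(x^0)\|\le r(x^0)\le\operatorname{dist}(x^0,S).$$

(b) *There are a problem of type (3.2), a constant map $g$, a point $x^0$ with $\operatorname{dist}(x^0,S)\le1+\epsilon$, and $\bar\alpha>0$, such that $\Lambda(x^0)=Pr_S(x^0)$ and*
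$$\|\Lambda_\alpha(x^0)-\Lambda(x^0)\|\ge1\qquad\text{whenever }|\alpha|\le\bar\alpha.$$

*Proof.* (a) Put $p=\Lambda(x^0)$. By Lemma 2.2, the iterates with viscosity satisfy
$$\|x^{k+1}-p\|\le\|x^k-p\|+\alpha_k\|g(p)-p\|.$$
Hence, for each $n$,
$$\|\Lambda_\alpha(x^0)-p\|\le\|x^n-p\|+|\alpha|\,\|g(p)-p\|.$$
For fixed $n$, Lemma 2.3 gives $x^n\to\Phi^n(x^0)$ as $|\alpha|\to0$. Now let $n\to\infty$ and use (3.1).

(b) Use the construction of Theorem 3.2 with $K=[0,1]$, $\varphi=\mathbf 1_{(0,1]}$, $b=0$, $R_0=1$ and $D=1+\epsilon$. Then $\psi_j(d)=\min\{1,jd\}$. For $x^0=x(0)$ we have $\Lambda(x^0)=Pr_S(x^0)=0$.

Take $g\equiv(0,0,0,1)$ and $\bar\alpha=\theta\eta/\operatorname{diam}C$. If $|\alpha|\le\bar\alpha$, the iterates satisfy (3.6) with $e^k=\alpha_k(g(x^k)-t^k)$. Their last coordinates obey
$$d_{k+1}=\alpha_k+(1-\alpha_k)d_k,$$
so they increase and are positive for $k\ge1$. Thus $\pi_k$ is nondecreasing and tends to $1$, and (3.7) holds with $V_n=0$. By Step 4, the third coordinate of $\Lambda_\alpha(x^0)$ equals $1$. $\square$
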